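\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{indentfirst}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}_1}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ran}{Ran}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sc On the Failure of Approximate Controllability of Stackelberg--Nash Strategies for the Heat Equation in $\R^N$ with Unbounded Follower Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear heat equations with bounded control regions and terminal costs, existence and uniqueness of the followers' Nash equilibrium imply approximate controllability by the leader. This is due to D\'iaz and Lions in bounded domains and to de Jesus and de Menezes in $\R^N$. We show that the implication is false in $\R^N$, for every $N\ge1$, if the followers' regions may be unbounded. For the heat equation without potentials we construct two followers with bounded weights and the following property. For a dense subspace of targets, every control of the leader has exactly one Nash equilibrium, and yet the mean of the final state over a fixed ball does not depend on that control. The implication remains true for one follower, for regions that are thin at infinity, and for weights that are small at infinity.
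\end{abstract}

\section{Introduction and main result}\label{s1}

When several agents act on one system, each with a cost of its own, optimality has to be replaced by some notion of equilibrium. In the hierarchic control of Lions \cite{L} and of D\'iaz and Lions \cite{DL}, a leader chooses first and the followers answer with a Nash equilibrium. A basic principle of this theory says that the followers cannot obstruct the leader: as soon as their answer is well defined, the leader can steer the state close to any target. In this article we ask how far the principle extends in the whole space.

We use the setting of de Jesus and de Menezes \cite{JM}. Let $T>0$, let $a$ and $b$ be bounded measurable potentials, and let $\cO,\cO_1,\dots,\cO_n$ be disjoint nonempty open subsets of $\R^N$. The state equation is
\begin{equation}\label{state}
\left|\begin{array}{l}
\displaystyle u_t-\Delta u+a(x,t)u+b(x,t)\cdot\nabla u=f\chi_{\cO}+\sum_{i=1}^n w_i\chi_{\cO_i}\quad\mbox{in }\R^N\times(0,T),\\[4pt]
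u(x,0)=0\quad\mbox{in }\R^N.
\end{array}\right.
\end{equation}
The leader chooses $f\in L^2(\cO\times(0,T))$ and the $i$-th follower chooses $w_i\in L^2(\cO_i\times(0,T))$. Given a target $u^T\in L^2(\R^N)$, constants $\alpha_i>0$ and functions $0\le\rho_i\in L^\infty(\R^N)$, the followers' costs are
\begin{equation}\label{cost}
J_i=\frac12\int_0^T\!\!\int_{\cO_i}w_i^2\,dx\,dt+\frac{\alpha_i}{2}\int_{\R^N}\rho_i^2\,|u(T)-u^T|^2\,dx .
\end{equation}
We call $\mathbf w=(w_1,\dots,w_n)$ a Nash equilibrium for $f$ if each $w_i$ minimizes $J_i$ when the other controls are held fixed. There are two problems.

\smallskip
\textbf{$\bullet$ Problem 1.} Does every $f$ have exactly one Nash equilibrium $\mathbf w(f)$?

\textbf{$\bullet$ Problem 2.} If so, are the final states $u(T;f,\mathbf w(f))$ dense in $L^2(\R^N)$?
\smallskip

D\'iaz and Lions \cite{DL} proved that, in a bounded domain, a positive answer to Problem 1 forces a positive answer to Problem 2; see also \cite{D}. Theorem 1.1 of \cite{JM} is the same implication for \eqref{state}, with bounded control regions. Related work treats the Stokes system \cite{GMR}, micropolar fluids in moving domains \cite{J}, and exact controllability to trajectories \cite{AFS}.

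The obstacle in $\R^N$ is the loss of compactness, which is handled in \cite{JM} by the weighted spaces of Escobedo and Kavian \cite{EK}. The compact embeddings of those spaces do not involve the control regions, and the unique continuation argument involves only $\cO$. One could therefore expect the boundedness of the $\cO_i$ to be a mere convenience. Our main result shows that it cannot be dropped.

\begin{theorem}\label{main}
Let $N\ge1$, $T>0$, $0<\delta<1$, $a=0$, $b=0$ and $n=2$. Let $\cO$ be any bounded nonempty open set. There exist
\begin{itemize}
\item disjoint unbounded open sets $\cO_1,\cO_2\subset\R^N\setminus\cO$, made of balls of radius at most $\delta$ at distance at least $1/\delta$ from one another,
\item constants $\alpha_1=\alpha_2>0$ and functions $0\le\rho_i\in L^\infty(\R^N)$ with $\rho_i=1$ in $\cO_i$,
\item a ball $\omega$ and a dense linear subspace $\mathcal T$ of $L^2(\R^N)$,
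\end{itemize}
such that the following holds.
\begin{enumerate}
\item[(i)] For every $u^T\in\mathcal T$ and every $f\in L^2(\cO\times(0,T))$ there is exactly one Nash equilibrium $\mathbf w(f)$. It is a continuous affine function of $f$.
\item[(ii)] For $u^T\in\mathcal T$, the number
$$\kappa(u^T)=\int_\omega\big(u(T;f,\mathbf w(f))-u^T\big)\,dx$$
does not depend on $f$. In particular, the final states are not dense in $L^2(\R^N)$.
\item[(iii)] For every $c\in\R$, the targets $u^T\in\mathcal T$ with $\kappa(u^T)=c$ are dense in $L^2(\R^N)$.
\end{enumerate}
\end{theorem}

In this example the leader alone could approximate any target, and both followers are penalized for missing the leader's own target. Still, for a dense set of targets, their unique equilibrium keeps the state at distance at least $1$ from the target, whatever the leader does. We know of no earlier example for \eqref{state}--\eqref{cost} in which Problem 1 has a positive answer and Problem 2 a negative one.

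The next statement follows from the usual Fredholm argument. We include it because it shows which features of the example are necessary.

\begin{theorem}\label{pos}
Let $a$ and $b$ be bounded, and let the $\cO_i$ be possibly unbounded. Assume one of the following conditions.
\begin{enumerate}
\item[(a)] $n=1$.
\item[(b)] For each $i$, at least one of $|\cO_i\cap B(x,1)|$ and $\int_{B(x,1)}\rho_i$ tends to $0$ as $|x|\to\infty$.
\item[(c)] Outside a bounded set, $\alpha_i\rho_i^2\le\beta$ for all $i$, where $\beta\|L\|^2<8$. Here $L:L^2(\R^N\times(0,T))\to L^2(\R^N)$ maps the right-hand side of \eqref{state} to $u(T)$. If $a=0$ and $b=0$, it suffices that $\beta T<8$.
\end{enumerate}
If some $f$ has exactly one Nash equilibrium, then so does every $f$, and the final states are dense in $L^2(\R^N)$.
\end{theorem}

Thus two is the least possible number of followers in Theorem \ref{main}. Also, the limit $0$ for $|\cO_i\cap B(x,1)|$ in (b) cannot be replaced by any positive upper bound, because $\delta$ is arbitrary.

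\begin{remark}
One cannot have $\mathcal T=L^2(\R^N)$. If Problem 1 has a positive answer for all targets, the operator $A$ of Lemma \ref{nash} is invertible and density follows. The statement in \cite{JM} concerns a fixed target, and its proof reduces to $u^T=0$, which belongs to $\mathcal T$.
\end{remark}

The construction has two parts. An infinite chain of balls, going to the left, first gives every $f$ a line of equilibria, parametrized by the mean of $u(T)$ over $\omega$. Along the right half-axis we then add a sequence of amplifiers. Each one reads this mean, up to a small error, and produces far away a very large response proportional to it. In the limit only one point of each line has finite energy. The amplifiers work with bounded weights because a follower acting midway between two points at distance $r$ couples them with strength about $e^{-r^2/8T}$, whereas direct diffusion gives only $e^{-r^2/4T}$.

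The chain relies on the classical fact that a Toeplitz operator can have nonzero index. Onatski \cite{O} used this fact to study indeterminacy of equilibria in linear economic models. We also use the duality argument behind Runge approximation and Douglas' lemma \cite{Do}.

Section \ref{s2} reduces the game to one operator equation. Section \ref{s3} proves both theorems, assuming a proposition whose proof occupies Section \ref{s4}. The Appendix contains a unique continuation argument needed only for $N=1$.

\section{The Nash operator}\label{s2}

All function spaces are real. We write $H=L^2(\R^N)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For an open set $E$, let $L_Ew$ be the final state of \eqref{state} with right-hand side $w\chi_E$. Put
$$L_0=L_{\cO},\qquad G_E=L_EL_E^*,\qquad m_i=\alpha_i\rho_i^2,\qquad A=I+\sum_{i=1}^nG_{\cO_i}m_i,$$
where $m_i$ acts by multiplication.

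We have $L_E^*v=p\chi_E$, where $-p_t-\Delta p+ap-\operatorname{div}(bp)=0$ and $p(T)=v$. A solution $p\in L^2(0,T;H^1(\R^N))$ of this equation that vanishes in $\cO\times(0,T)$ vanishes identically (\cite[Theorem 1.4]{Fa}; see \cite[Proposition 3.1]{JM}). Hence
\begin{equation}\label{dense}
\Ran L_0\ \mbox{ is dense in } H.
\end{equation}

\begin{lemma}\label{nash}
The map $\mathbf w\mapsto v=u(T)-u^T$ is a bijection from the Nash equilibria for $f$ onto the solutions $v\in H$ of
\begin{equation}\label{eq}
Av=L_0f-u^T .
\end{equation}
Its inverse is given by $w_i=-L_{\cO_i}^*(m_iv)$.
\end{lemma}

\begin{proof}
The functional $J_i$ is convex and quadratic in $w_i$. So $\mathbf w$ is an equilibrium if and only if $w_i+L_{\cO_i}^*(m_iv)=0$ for all $i$, where $v=L_0f+\sum_jL_{\cO_j}w_j-u^T$. Eliminating the $w_i$ gives \eqref{eq}, and the elimination can be reversed.
\end{proof}

From now on, except in the proof of Theorem \ref{pos}, we take $a=0$, $b=0$, $n=2$, and $i\in\{1,2\}$. Since $\cO$ and $\delta$ are arbitrary, parabolic scaling allows us to assume that $T=1/4$. Let $P_t$ be convolution with $p_t(x)=(4\pi t)^{-N/2}e^{-|x|^2/4t}$. Then
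$$G_E=\int_0^TP_t\chi_EP_t\,dt,\qquad g_E(x,y)=\int_0^T\!\!\int_Ep_t(x-y')p_t(y'-y)\,dy'dt,$$
where $g_E$ is the kernel of $G_E$. The norm of $G_E$ is at most $1/4$, both in $H$ and in $L^\infty$.

We record some elementary bounds. Let $\Pi=\{x_1\le-1\}$. If $0<t\le T$, $h$ is supported in $V$, and the distances below are at least $1$, then
\begin{equation}\label{up}
|P_th(x)|\le Ce^{-\dist(x,V)^2}\|h\|_{L^1},\qquad \|\chi_\Pi P_th\|\le Ce^{-\dist(\Pi,V)^2}\|h\|_{L^1}.
\end{equation}
For $t\le T/2$ the exponents may be doubled. In the other direction, for $s\ge2$,
\begin{equation}\label{low}
p_t(x)\ge ce^{-|x|^2}\qquad\mbox{if }(1-s^{-2})T\le t\le T\mbox{ and }|x|\le20s .
\end{equation}
Finally,
\begin{equation}\label{small}
|G_Fh(x)|\le C|F|\,\|h\|_\infty\qquad\mbox{if }\dist(x,F)\ge1\mbox{ or }\dist(\supp h,F)\ge1 .
\end{equation}
In the first case $p_t(x-\cdot)\le C$ on $F$. In the second, $|P_th|\le Ce^{-1/8t}\|h\|_\infty$ on $F$, and this compensates for the bound $p_t\le Ct^{-N/2}$.

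Suppose we are given a closed ball $B_0\supset\cO$, an open ball $\omega$ disjoint from $B_0$, and numbers $\alpha\in(0,1]$ and $M$. Set $\zeta=\chi_\omega$. A configuration $\cC=(\cO_1,\cO_2,m_1,m_2)$ is called \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(A1)] $\cO_1$ and $\cO_2$ are disjoint and consist of balls centered on the $x_1$-axis. These balls have radius at most $\delta$ and mutual distances at least $1/\delta$, and their closures miss $B_0\cup\omega$.
\item[(A2)] $0\le m_i\le M$, $m_i=\alpha$ in $\cO_i$, and $m_1>0$ in $\omega$.
\item[(A3)] $x_1$ is bounded above on $\supp m_1\cup\supp m_2$. The rightmost ball of $\cO_1\cup\cO_2$ belongs to $\cO_1$ and lies to the right of $B_0$.
\item[(A4)] The map $v\mapsto(Av,(v,\zeta))$ is an isomorphism from $H$ onto $H\times\R$.
\end{enumerate}
By (A4), an admissible configuration determines a vector $z\in H$ and a bounded operator $S:L^2(\cO\times(0,T))\to H$ through
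\begin{equation}\label{Sz}
Az=0,\quad(z,\zeta)=1,\qquad ASf=L_0f,\quad(Sf,\zeta)=0 .
\end{equation}
Moreover $A$ is onto and $\ker A=\R z$, so $\Ran A^*=z^\perp$.

\section{Approximate controllability}\label{s3}

The proof of Theorem \ref{main} rests on two propositions. The first provides the chain and the amplifiers. We postpone its proof to Section \ref{s4}.

\begin{proposition}\label{constr}
One can choose $B_0$, $\omega$, $\alpha$ and $M$ so that the following holds.
\begin{enumerate}
\item[(i)] There is an admissible configuration with $\cO_1$ and $\cO_2$ unbounded.
\item[(ii)] Let $\cC$ be admissible, with $B_0$ and the supports of the $m_i$ contained in $\{x_1\le\ell-2\}$. Let $\psi$ be a bounded function supported in a ball $D\subset\{x_1\ge\ell\}$. For all large $R$ there is an admissible configuration $\cC_R$ that coincides with $\cC$ in $\{x_1<\ell\}$ and whose $S_R$, $z_R$ satisfy
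\begin{equation}\label{copy}
\big\|S_R-S-(S\,\cdot\,,\psi)\,\xi_R\big\|\to0,\qquad\big\|z_R-z-(z,\psi)\,\xi_R\big\|\to0
\end{equation}
as $R\to\infty$. Here the $\xi_R$ are unit vectors of $H$ that tend weakly to $0$.
\end{enumerate}
\end{proposition}

The important point is that the bound $M$ on the weights does not depend on $\psi$.

\begin{proposition}\label{uc}
Let $\cC$ and $D$ be as in Proposition \ref{constr}(ii). If $Av=L_0f$ and $v=0$ in $D$, then $v=0$ in $\omega$.
\end{proposition}

\begin{proof}
By Lemma \ref{nash} with $u^T=0$, we have $v=u(T)$, where $u$ solves the heat equation with a source supported in $B_0\cup\cO_1\cup\cO_2$. Hence $v$ is real analytic outside the closure of this set. That closure is a locally finite union of disjoint closed balls. If $N\ge2$, its complement is connected and contains $D$ and $\omega$, and the claim follows. The case $N=1$ is proved in the Appendix.
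\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We proceed in four steps.

\textbf{Step 1. Choice of $\psi$.} Let $\cC$ and $D$ be as above. We claim that for all $\ve,\lambda>0$ there is $\psi\in L^\infty(D)$, extended by zero, with
\begin{equation}\label{runge}
\|S^*\psi\|\le\ve,\qquad(z,\psi)\ge\lambda .
\end{equation}
Otherwise, by homogeneity, $|(z,\psi)|\le(\lambda/\ve)\|S^*\psi\|$ for all such $\psi$. The Hahn--Banach and Riesz theorems then give an $f$ with $(z,\psi)=(Sf,\psi)$ for all such $\psi$. The function $v=Sf-z$ vanishes in $D$ and satisfies $Av=L_0f$ and $(v,\zeta)=-1$. This contradicts Proposition \ref{uc}.

\textbf{Step 2. Distant changes.} Suppose two configurations with weights in $[0,M]$ coincide in $\{x_1<\ell\}$. Let $A$ and $A'$ be their operators, and let $\chi^\ell$ be the characteristic function of $\{x_1\ge\ell\}$. We have
$$A-A'=\sum_iG_{\cO_i}(m_i-m_i')+\sum_i(G_{\cO_i}-G_{\cO_i'})m_i'.$$
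Since $P_t$ preserves positivity, it follows that for $h\in H$
\begin{equation}\label{far}
\|(A-A')h\|\le\eta(h,\ell),\qquad\|(A-A')^*h\|\le\eta(h,\ell),
\end{equation}
where
$$\eta(h,\ell)=2M\Big(\|\chi^\ell h\|+\big\|\chi^\ell G_{\R^N}|h|\big\|+\int_0^T\big\|\chi^\ell P_t|h|\big\|\,dt\Big).$$
This quantity does not depend on the configurations, and it tends to $0$ as $\ell\to\infty$.

\textbf{Step 3. The induction.} Fix an orthonormal basis $(h_j)_{j\ge1}$ of $H$. Let $\cC_0$ be given by Proposition \ref{constr}(i). We construct admissible configurations $\cC_k$, with associated $A_k,S_k,z_k$, and numbers $\ell_k$. Each $\ell_k$ is taken so large that Proposition \ref{constr}(ii) applies to $\cC_k$ with $\ell=\ell_k$.

Let $k\ge1$, and suppose $\cC_{k-1}$ and $\ell_{k-1}$ are given. Choose a ball $D\subset\{x_1\ge\ell_{k-1}\}$. Choose $\psi$ as in \eqref{runge}, with $\ve=2^{-k-1}$ and $\lambda=2k\|z_{k-1}\|$. By \eqref{copy}, as $R\to\infty$,
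$$\|S_R-S_{k-1}\|\to\|S_{k-1}^*\psi\|,\qquad(z_R,h_j)\to(z_{k-1},h_j),$$
$$\|z_R\|^2\to\|z_{k-1}\|^2+(z_{k-1},\psi)^2.$$
Taking $\cC_k=\cC_R$ with $R$ large, we obtain
\begin{equation}\label{ind}
\|S_k-S_{k-1}\|\le2^{-k},\qquad|(z_k,h_j)|\le\|z_k\|/k\quad(j\le k).
\end{equation}
Since $\Ran A_k^*=z_k^\perp$, there are $\vp_{k,j}\in H$ with $\|A_k^*\vp_{k,j}-h_j\|\le1/k$ for $j\le k$. We finish by choosing $\ell_k\ge\ell_{k-1}+1$ so large that also $\eta(\vp_{k,j},\ell_k)\le1/k$ for $j\le k$.

\textbf{Step 4. The limit.} Let $\cC=(\cO_1,\cO_2,m_1,m_2)$ be the configuration that coincides with $\cC_k$ in $\{x_1<\ell_k\}$ for every $k$, and let $A$ be its operator. It satisfies (A1) and (A2). So the sets $\cO_i$, the constants $\alpha_i=\alpha$ and the functions $\rho_i=(m_i/\alpha)^{1/2}$ have the required form.

By \eqref{far}, $\|A^*\vp_{k,j}-h_j\|\le2/k$ for $k\ge j$. Hence $A^*$ has dense range, and $A$ is injective. By \eqref{far} again, $A_k\to A$ strongly, and the norms $\|A_k\|$ are bounded. By \eqref{ind}, $S_k$ converges in norm to a bounded operator $S$. Passing to the limit in \eqref{Sz} gives
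\begin{equation}\label{limit}
AS=L_0,\qquad S^*\zeta=0 .
\end{equation}

Put $\mathcal T=\Ran A$. This subspace contains $\Ran L_0$, so it is dense. If $u^T=Ag$, the only solution of \eqref{eq} is $v=Sf-g$. Lemma \ref{nash} now gives (i). It also gives (ii), with $\kappa(Ag)=-(g,\zeta)$. Finally, if $(g,\zeta)=-c$, then $\kappa=c$ on the set $A(g+\Ran S)=Ag+\Ran L_0$. This set is dense by \eqref{dense}, which proves (iii).
\end{proof}

\begin{remark}
The duality proof of density starts from a vector $\zeta$ orthogonal to the final states and solves a coupled adjoint system; see Step 2 in the proof of \cite[Theorem 3.1]{JM}. For the costs \eqref{cost}, that system is $A^*\vp=\zeta$. In our example it has no solution. Indeed, \eqref{limit} would give $L_0^*\vp=S^*\zeta=0$, hence $\vp=0$. So unique continuation holds, and what fails is the solvability of the adjoint system.
\end{remark}

We close the section with the positive result.

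\begin{proof}[Proof of Theorem \ref{pos}]
By Lemma \ref{nash}, $A$ is injective. We show that it is the sum of an invertible operator and a compact one. Then $A$ is invertible, and the final states $u^T+A^{-1}(L_0f-u^T)$ are dense by \eqref{dense}.

In case (a), $A$ is invertible because $I+L_{\cO_1}^*m_1L_{\cO_1}\ge I$ is invertible.

For (b), let $q$ be bounded with $\int_{B(x,1)}|q|\to0$ as $|x|\to\infty$. The H\"older and Sobolev inequalities on unit cubes show that multiplication by $q\chi_{\{|x|>r\}}$ tends to $0$ in $\mathcal L(H^1,L^2)$ as $r\to\infty$. Suppose this applies to $q=m_i$. Since $L$ is bounded with values in $H^1$, Rellich's theorem shows that $m_iG_{\cO_i}$ is compact. Suppose instead that it applies to $q=\chi_{\cO_i}$. Since $L^*$ is bounded with values in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, the Aubin--Lions lemma shows that $L_{\cO_i}^*$ is compact. In both cases $G_{\cO_i}m_i$ is compact.

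For (c), the previous paragraph allows us to set $m_i=0$ on a bounded set, at the price of a compact change of $A$. So we may assume $0\le m_i\le\beta$ everywhere. Let $p=L^*v$ and $q=L^*|v|$. By the maximum principle, $|L^*(m_iv)-\frac\beta2p|\le\frac\beta2q$. Therefore
$$p\,L^*(m_iv)\ge\frac\beta2\big(p^2-|p|q\big)\ge-\frac\beta8q^2 .$$
Integrating over the disjoint sets $\cO_i\times(0,T)$ gives $(Av,v)\ge(1-\beta\|L\|^2/8)\|v\|^2$, and the Lax--Milgram lemma applies.
\end{proof}

\section{Construction of the followers}\label{s4}

This section proves Proposition \ref{constr}. We begin with weights concentrated near points, for which $A$ reduces to a matrix.

\begin{lemma}\label{points}
Let $(y_j)_{j\in J}$ be points at distance at least $2$ from one another and from $\cO_1\cup\cO_2$, and let $c:J\to\{1,2\}$. Put $Z_j=B(y_j,r)$ and
$$m_i=\mu_r\sum_{c(j)=i}\frac{\chi_{Z_j}}{|Z_j|},\qquad\Gamma_{jk}=g_{\cO_{c(k)}}(y_j,y_k).$$
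Here $\mu_r$ is a function on $Z=\bigcup_jZ_j$, and $\sup|\mu_r-\mu|\to0$ as $r\to0$ for some constant $\mu$. Suppose that $I+\mu\Gamma$ is a Fredholm operator on $\ell^2(J)$ with one-dimensional kernel. Then $\dim\ker A\le1$ for small $r$. If in addition $I+\mu\Gamma$ is onto, then $A$ is onto and $\dim\ker A=1$ for small $r$.
\end{lemma}

\begin{proof}
With respect to $H=L^2(Z)\oplus L^2(\R^N\setminus Z)$, the operator $A$ is triangular, and its second diagonal block is the identity. So it suffices to study the first block. In terms of $v_j(x)=v(y_j+rx)$, $|x|<1$, this block is
$$v_j(x)\mapsto v_j(x)+\sum_k\frac1{|B(0,1)|}\int_{B(0,1)}g_{\cO_{c(k)}}(y_j+rx,y_k+ry)\,\mu_r(y_k+ry)\,v_k(y)\,dy .$$
At distance at least $1$ from $\cO_i$, the kernel $g_{\cO_i}(x,y)$ and its gradient are bounded by $Ce^{-|x-y|^2/4}$. By Schur's test, the block converges in norm on $\ell^2(J;L^2(B(0,1)))$ as $r\to0$. The limit acts as $I+\mu\Gamma$ on sequences of constants, and as the identity on their orthogonal complement. Small perturbations of a Fredholm operator preserve its index and increase neither the dimension of its kernel nor that of its cokernel. The lemma follows.
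\end{proof}

\begin{proof}[Proof of Proposition \ref{constr}(i)]
Let $d$ be large, let $B_0=\overline{B(0,d/2)}$, and let $\ee$ be the first coordinate vector. For $j,l\ge0$ set
$$y_j=(2-3j)d\,\ee,\qquad V_l=B\big((1-3l)d\,\ee,\delta\big).$$
Let $c(j)=1$ for odd $j$ and $c(j)=2$ for even $j$. Let $\cO_i$ be the union of the $V_l$ with $c(l+1)=i$. In particular, the rightmost ball $V_0$ belongs to $\cO_1$. We have
$$\Gamma_{jk}=\sum_{l\ge0,\ k-l\ \mathrm{odd}}g_{V_l}(y_j,y_k).$$

The terms with $(j-l,k-l)=(0,1)$ have a common value $\gamma$, and $\gamma\ge e^{-5d^2-Cd}$ by \eqref{low}. They form the operator $\gamma\Sigma$, where $(\Sigma x)_j=x_{j+1}$. For any other pair $(p,q)=(j-l,k-l)$ with $q$ odd, we have $(3p-1)^2+(3q-1)^2\ge8$. By \eqref{up}, the terms with this value of $(p,q)$ form a weighted shift of norm at most
$$C\exp\big(-(|3p-1|d-1)^2-(|3q-1|d-1)^2\big).$$
Summing over $(p,q)$ gives $\|\Gamma-\gamma\Sigma\|\le e^{-8d^2+Cd}$.

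With $\mu=2/\gamma$, it follows that $I+\mu\Gamma\to I+2\Sigma$ in norm as $d\to\infty$. The limit is onto, and its kernel is spanned by $((-1/2)^j)_j$. Fix $d$ large and then $r$ small, with $\mu_r=\mu$. By Lemma \ref{points}, $A$ is onto and $\ker A=\R z$ for some $z\ne0$.

If $m_1z=0$, then $z+G_{\cO_2}m_2z=0$. Pairing with $m_2z$ gives $m_2z=0$, so $z=0$, which is false. Hence some $Z_j$ with $j$ odd contains a ball $\omega$ with $\int_\omega z\ne0$. This gives (A4). Finally we add $\alpha\chi_{\cO_i}$ to $m_i$. Condition (A4) persists for all sufficiently small $\alpha>0$, and (A1)--(A3) hold for every $M\ge\max_i\|m_i\|_\infty$.
\end{proof}

For the amplifier, we first choose a function $\vp$ and then define the weights so that $A^*\vp$ takes a prescribed value. The requirement $m_i=\alpha$ in $\cO_i$ is met as follows. Let $W_1,W_2$ be disjoint bounded open sets, and let $\vp^0$ vanish on them and satisfy $|\vp^0|\le1$. The equation
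\begin{equation}\label{fix}
\vp=\vp^0-\alpha\sum_i\chi_{W_i}G_{W_i}\vp
\end{equation}
has a unique solution in $L^\infty$, by contraction. It satisfies $\|\vp-\vp^0\|_\infty\le\alpha/3$. We put $\sigma_1=1$ and $\sigma_2=-1$.

The core of the amplifier is a bounded configuration whose operator has a one-dimensional kernel. We call it the resonator. For $d=3+1/\delta$, let
$$Z_1=B(-d\ee,r),\quad Z_2=B(d\ee,r),\quad E_1=B(2d\ee,\delta),\quad E_2=B(-2d\ee,\delta).$$
Let $\vp_*$ solve \eqref{fix} with $W_i=E_i$ and $\vp^0=\vp^0_*:=\chi_{Z_1}-\chi_{Z_2}$.

\begin{lemma}\label{res}
There is $r\in(0,1)$ such that the following holds for all small $\alpha>0$. For some $c>0$,
\begin{equation}\label{signs}
-\sigma_iP_t\vp_*\ge c\ \mbox{ in }E_i\times[T/2,T],\qquad-\sigma_iG_{E_i}\vp_*\ge c\ \mbox{ in }Z_i .
\end{equation}
Define
$$\nu_i^*=\alpha\chi_{E_i}-\frac{\sigma_i\chi_{Z_i}}{G_{E_i}\vp_*}\ge0,\qquad A_*=I+\sum_iG_{E_i}\nu_i^* .$$
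There are a unit vector $\xi\in H$ and a bounded function $\theta$, vanishing outside $Z_1\cup Z_2$, such that $\Lambda=A_*+(\cdot,\theta)\vp_*$ is invertible and $\Lambda\xi=\vp_*$. The operator $\Lambda-I$ is compact.
\end{lemma}

\begin{proof}
First let $\alpha=0$, so that $\vp_*=\vp_*^0$. By reflection, $P_t\vp_*$ has the sign of $-x_1$. This gives \eqref{signs}.

Let $y_i$ be the center of $Z_i$, and put $p=g_{E_1}(y_1,y_1)$ and $q=g_{E_1}(y_1,y_2)$. Then $q>p$, because every point of $E_1$ is closer to $y_2$ than to $y_1$. As $r\to0$, the function $|Z_i|\nu_i^*$ tends to $\mu=1/(q-p)$ uniformly on $Z_i$. In the notation of Lemma \ref{points},
$$I+\mu\Gamma=I+\mu\begin{pmatrix}p&q\\q&p\end{pmatrix}=\mu q\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
So we can fix $r$ with $\dim\ker A_*\le1$. The operator $A_*-I$ is compact, and $\vp_*$ and $\nu_i^*$ converge uniformly as $\alpha\to0$. Hence this bound and \eqref{signs} persist for small $\alpha>0$.

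By \eqref{fix} and the definition of $\nu_i^*$, we have $\vp_*+\sum_i\nu_i^*G_{E_i}\vp_*=0$. That is, $\vp_*$ lies in the kernel of the adjoint of $A_*$. By the Fredholm alternative, $\ker A_*$ is spanned by a unit vector $\xi$, and $\Ran A_*=\vp_*^\perp$.

If $\xi$ vanished in $Z_1\cup Z_2$, we would have $\xi=-\alpha\sum_iG_{E_i}\chi_{E_i}\xi$, and so $\|\xi\|\le\|\xi\|/2$. This is impossible. Hence there is a bounded $\theta$, vanishing outside $Z_1\cup Z_2$, with $(\xi,\theta)=1$. Then $\Lambda\xi=\vp_*$.

If $\Lambda v=0$, pairing with $\vp_*$ gives $(v,\theta)=0$. Then $A_*v=0$, and so $v=0$. Since $\Lambda-I$ is compact, $\Lambda$ is invertible.
\end{proof}

We now fix $\alpha$ small enough for both the chain and the resonator. We fix $M$ strictly larger than the supremum norms of the chain's weights and of the $\nu_i^*$.

\begin{proof}[Proof of Proposition \ref{constr}(ii)]
After a translation, $\ell=1$. Then $\cO$, the $\cO_i$ and the supports of the $m_i$ lie in $\Pi$, and $D\subset\{x_1\ge1\}$. Constants may depend on $\cC$, $D$ and $\psi$, but not on $R$. We write $[k]$ for any quantity bounded in absolute value by $e^{-kR^2+CR}$ for large $R$, and we put
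$$\tau=e^{-126R^2}.$$

\textbf{Step 1. The new regions.} Let $U_R$ be translation by $13R\ee$, and let $E_i^R$ and $Z_i^R$ be the corresponding translates of $E_i$ and $Z_i$. Define
$$Y_1=B(12R\ee,1),\qquad Y_2=B(11R\ee,1).$$
Let $F_1$ and $F_2$ be the balls with centers $10R\ee$ and $9R\ee$ and volumes
$$|F_1|=e^{-20R^2},\qquad|F_2|=e^{-35R^2}.$$
The set added to $\cO_i$ will be $W_i=E_i^R\cup F_i$. Let $\vp_R$ solve \eqref{fix} for these $W_i$, with
$$\vp^0=U_R\vp^0_*+\sum_i\sigma_ie^{-a_iR^2}\chi_{Y_i},\qquad a_1=2,\quad a_2=6 .$$

In $F_i$ we have
$$\vp_R=-\alpha G_{E_i^R}\vp_R-\alpha G_{F_i}(\vp_R\chi_{\R^N\setminus F_i})-\alpha G_{F_i}(\vp_R\chi_{F_i}).$$
By \eqref{up}, the first term is $[9]$ for $i=1$ and $[16]$ for $i=2$. By \eqref{small}, the second is $[20]$. The third is at most $\frac14\|\vp_R\|_{L^\infty(F_i)}$ and can be absorbed. Thus
\begin{equation}\label{onF}
\|\vp_R\|_{L^\infty(F_1)}=[9],\qquad\|\vp_R\|_{L^\infty(F_2)}=[16].
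\end{equation}
So $\vp_R-U_R\vp_*$ is $[2]$ outside $E_1^R\cup E_2^R$. In $E_i^R$ it equals $-\alpha G_{E_i^R}(\vp_R-U_R\vp_*)-\alpha G_{F_i}\vp_R$. Using \eqref{small} and absorbing again, we get
\begin{equation}\label{close}
\|\vp_R-U_R\vp_*\|_\infty=[2].
\end{equation}
The same bound holds in $H$, because the supports have bounded measure.

\textbf{Step 2. Gaussian estimates.} We split $\vp_R$ into five pieces according to their supports. For each piece $h$, the table bounds $P_th$ in $L^\infty(F_1)$, $L^\infty(F_2)$ and $L^2(\Pi)$, uniformly for $0<t\le T$. The entries follow from \eqref{up}, except that the effect of $F_i$ on itself follows from \eqref{onF} and the maximum principle.
$$
\begin{array}{l|c|c|c|c|c}
\mbox{piece}&\mbox{position}&\|h\|_{L^1}&\mbox{in }F_1&\mbox{in }F_2&\mbox{in }\Pi\\ \hline
\mbox{resonator}&13R&[0]&[9]&[16]&[169]\\
Y_1&12R&[2]&[6]&[11]&[146]\\
Y_2&11R&[6]&[7]&[10]&[127]\\
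F_1&10R&[29]&[9]&[30]&[129]\\
F_2&9R&[51]&[52]&[16]&[132]
\end{array}
$$
The last column gives
\begin{equation}\label{noise}
\sup_{0<t\le T}\|\chi_\Pi P_t\vp_R\|=o(\tau).
\end{equation}
The two preceding columns show that the piece $Y_i$ dominates in $F_i$:
\begin{equation}\label{field}
\sigma_iP_t\vp_R=e^{-a_iR^2}P_t\chi_{Y_i}+[a_i+5]\qquad\mbox{in }F_i\times(0,T].
\end{equation}

Distances between points of $Y_i$ and of $F_i$ lie between $2R-2$ and $2R+2$. So in $F_i$ we have $0\le P_t\chi_{Y_i}\le Ce^{-4R^2+8R}$ for all $t\le T$. By \eqref{low}, we also have $P_t\chi_{Y_i}\ge ce^{-4R^2-8R}$ there when $(1-R^{-2})T\le t\le T$.

Write $s_1=10$ and $s_2=9$, so that $F_i$ has center $s_iR\ee$. Since the radius of $F_i$ is $o(1/R)$,
$$\dist(F_i,\Pi)^2\ge s_i^2R^2+18R,\qquad|x-y|^2\le s_i^2R^2-18R+C\quad(x\in D,\ y\in F_i).$$
The volumes were chosen so that
$$|F_i|\,e^{-(a_i+4+s_i^2)R^2}=\tau\qquad(i=1,2).$$
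We insert \eqref{field} in $G_{F_i}\vp_R=\int_0^TP_t(\chi_{F_i}P_t\vp_R)\,dt$. The remainder in \eqref{field} contributes $[127]$, both in $L^\infty(D)$ and in $L^2(\Pi)$. In the same norms, $G_{E_i^R}\vp_R$ is $[169]$. Applying \eqref{low} and \eqref{up} to the main term, we obtain for large $R$
\begin{equation}\label{signal}
\sigma_iG_{W_i}\vp_R\ge cR^{-2}e^{10R}\,\tau\ \mbox{ in }D,\qquad\|\chi_\Pi G_{W_i}\vp_R\|\le Ce^{-10R}\,\tau .
\end{equation}

We also need the sign of $G_{W_i}\vp_R$ in $Y_i$, which is at distance $iR+O(1)$ from $E_i^R$. We use \eqref{signs} and \eqref{low} for $t\ge T/2$, and \eqref{up} with doubled exponent for $t\le T/2$. This gives $-\sigma_iG_{E_i^R}U_R\vp_*\ge e^{-i^2R^2-CR}$ in $Y_i$. On the same set, $G_{E_i^R}(\vp_R-U_R\vp_*)$ is $[i^2+2]$ by \eqref{close}, and $G_{F_i}\vp_R$ is $[20]$ by \eqref{small}. Hence
\begin{equation}\label{onY}
-\sigma_iG_{W_i}\vp_R\ge e^{-i^2R^2-CR}\qquad\mbox{in }Y_i .
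\end{equation}

\textbf{Step 3. The new weights.} Let $\psi_1=\max(-\psi,0)$ and $\psi_2=\max(\psi,0)$. Define
$$
\nu_i=\left\{\begin{array}{ll}
\alpha&\mbox{in }W_i,\\[2pt]
(\tau U_R\theta-\vp_R)/G_{W_i}\vp_R&\mbox{in }Z_i^R\cup Y_i,\\[2pt]
\tau\psi_i/(\sigma_iG_{W_i}\vp_R)&\mbox{in }D,\\[2pt]
0&\mbox{elsewhere.}
\end{array}\right.
$$
In $D$, the weight $\nu_i$ is nonnegative and tends uniformly to $0$, by \eqref{signal}. The same holds in $Y_i$, by \eqref{onY}, because $U_R\theta=0$ there and $a_i>i^2$. In $Z_i^R$, the difference $\nu_i-U_R\nu_i^*$ tends uniformly to $0$, by \eqref{signs}, \eqref{close} and \eqref{small}. Moreover $\nu_i^*$ has a positive lower bound in $Z_i$. Therefore, for large $R$,
\begin{equation}\label{weights}
0\le\nu_i\le M,\qquad\mbox{and}\qquad\|\nu_i-U_R\nu_i^*-\alpha\chi_{F_i}\|_\infty\to0 .
\end{equation}
The definition of $\nu_i$, together with \eqref{fix} in $W_i$, gives the exact identity
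\begin{equation}\label{exact}
\vp_R+\sum_i\nu_iG_{W_i}\vp_R=\tau(U_R\theta-\psi)\qquad\mbox{in }\R^N .
\end{equation}

Let $\cC_R$ have regions $\cO_i\cup W_i$ and weights $m_i+\nu_i$. It coincides with $\cC$ in $\{x_1<1\}$. It satisfies (A1)--(A3) for large $R$, its rightmost ball being $E_1^R$. Its operator is
$$A_R=I+\sum_i(G_{\cO_i}+G_{W_i})(m_i+\nu_i).$$
By \eqref{noise}, $\|G_{\cO_i}\vp_R\|=o(\tau)$. By \eqref{signal}, $\|m_iG_{W_i}\vp_R\|=o(\tau)$. So \eqref{exact} and \eqref{noise} yield
\begin{equation}\label{key}
\big\|\tau^{-1}A_R^*\vp_R-(U_R\theta-\psi)\big\|\to0,\qquad\big\|\tau^{-1}L_0^*\vp_R\big\|\to0 .
\end{equation}

\textbf{Step 4. The new equilibria.} In this step, $o(1)$ denotes an operator whose norm tends to $0$. Since $\|\chi_{F_i}P_t\|\le\min(1,|F_i|^{1/2}\|p_t\|)$, the operators $G_{F_i}$ and $G_E\chi_{F_i}$ are $o(1)$, uniformly in $E$. Also $\chi_\Pi P_t\chi_{\{x_1\ge R\}}=o(1)$ uniformly for $t\le T$. Together with \eqref{weights}, this gives
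\begin{equation}\label{split}
A_R=A+U_R(A_*-I)U_R^{-1}+o(1).
\end{equation}

Put $K=A-I$. The old regions and weights lie in $\Pi$, so $KU_R$, $K^*U_R$ and $L_0^*U_R$ tend strongly to $0$. Let
$$\xi_R=U_R\xi,\qquad\Lambda_R=U_R\Lambda U_R^{-1}.$$
The unit vectors $\xi_R$ tend weakly to $0$. Since $\Lambda-I$ and $\Lambda^{-1}-I$ are compact,
\begin{equation}\label{dec}
(\Lambda_R-I)K=o(1),\qquad\Lambda_R^{-1}L_0=L_0+o(1),\qquad\|A\xi_R-\xi_R\|\to0 .
\end{equation}

The operator $Q_R=I+\tau^{-1}(\cdot,\vp_R)\vp_R\ge I$ is invertible. By \eqref{key}, $Q_RL_0=L_0+o(1)$. By \eqref{key}, \eqref{close}, \eqref{split} and \eqref{dec},
\begin{align*}
Q_RA_R&=A_R+(\cdot,U_R\theta-\psi)\,U_R\vp_*+o(1)\\
&=A+(\Lambda_R-I)-(\cdot,\psi)\,\Lambda_R\xi_R+o(1)\\
&=\Lambda_R\big(A-(\cdot,\psi)\,\xi_R\big)+o(1).
\end{align*}
Let $V_R=I+(\cdot,\psi)\xi_R$. These operators are uniformly bounded. They are invertible for large $R$, because $(\xi_R,\psi)\to0$. With $C_R=\Lambda_R^{-1}Q_R$, we conclude from \eqref{dec} that
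$$C_RA_RV_R=A+o(1),\qquad C_RL_0=L_0+o(1),\qquad\|V_R^*\zeta-\zeta\|\to0 .$$

Hence the maps $X_R:v\mapsto(C_RA_RV_Rv,(V_Rv,\zeta))$ converge in norm to the isomorphism in (A4). So they are isomorphisms for large $R$, and their inverses converge too. Since $C_R$ and $V_R$ are invertible, $\cC_R$ satisfies (A4). Moreover
$$z_R=V_RX_R^{-1}(0,1),\qquad S_Rf=V_RX_R^{-1}(C_RL_0f,0).$$
It follows that $\|z_R-V_Rz\|\to0$ and $\|S_R-V_RS\|\to0$, which is \eqref{copy}.
\end{proof}

\section{Appendix: Unique continuation in dimension one}\label{s5}

We prove Proposition \ref{uc} for $N=1$, where the control regions disconnect the line. Let $u$ be the equilibrium state with $u(T)=v$. Translate so that $0$ is the right endpoint of the rightmost control interval. By (A3), this interval belongs to $\cO_1$. So, for some $\ve_0>0$,
$$u_t-u_{xx}=w\chi_{\{x<0\}}\quad\mbox{for }x>-\ve_0,\qquad w(t)=-P_{T-t}(m_1v).$$
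It suffices to prove that $w(\cdot,0)=0$. Indeed, this gives $m_1v=0$, and $m_1>0$ in $\omega$.

\textbf{Step 1.} By analyticity, $u(x,T)=0$ for all $x>0$. Since $u\in C([0,T];H^1(\R))$ and $u(\cdot,0)=0$, the Poisson formula for the half-line gives
$$\int_0^Ts^{-3/2}e^{-x^2/4s}\,u(0,T-s)\,ds=0\qquad(x>0).$$
This is a Laplace transform in the variable $1/4s$, so $u(0,\cdot)=0$. Hence $u=0$ in $(0,\infty)\times(0,T)$.

\textbf{Step 2.} The function $w$ is analytic near $(0,0)$. The Cauchy--Kovalevskaya theorem gives an analytic function $V$ near $(0,0)$ with
$$V_t-V_{xx}=w,\qquad V(0,t)=V_x(0,t)=0 .$$
In a small rectangle $(-\ve_1,\ve_1)\times(0,\ve_1)$, the function $u-V\chi_{\{x<0\}}$ solves the homogeneous heat equation. It vanishes for $x>0$, so it vanishes in the whole rectangle. Letting $t\to0$ and using analyticity, we get $V(x,0)=0$ near $x=0$. Therefore $w(x,0)=V_t(x,0)$ there.

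Since $w_t+w_{xx}=0$, we have $V_{tt}=V_{xxxx}$. Thus
$$\partial_x^{4k+j}V(0,t)=\partial_t^{2k}\partial_x^jV(0,t)=0\qquad(k\ge0,\ j=0,1).$$
Consequently the Taylor series of $w(\cdot,0)$ at $0$ contains only powers congruent to $2$ or $3$ modulo $4$.

\textbf{Step 3.} The function $w(\cdot,0)=-P_{1/4}(m_1v)$ extends to an entire function of $s=x+\mathrm iy$ that is bounded by $Ce^{y^2}$. Let $\Phi$ be its even part or its odd part. By Step 2, $\Phi(0)=0$ and $|\Phi(\mathrm is)|=|\Phi(s)|$. Hence $|\Phi(s)|\le Ce^{\min(x^2,y^2)}$.

Let $0<\ve<1/2$. In the first quadrant, consider $\Phi(s)e^{\mathrm i\ve s^2}$, whose modulus is $|\Phi(s)|e^{-2\ve xy}$. This modulus is at most $C$ where $y\le2\ve x$ or $x\le2\ve y$. The remaining sector has opening less than $\pi/2$, and the function has order at most $2$. So the Phragm\'en--Lindel\"of principle gives the same bound there. Letting $\ve\to0$ and using the symmetry, we find that $\Phi$ is bounded in $\mathbb C$. Hence $\Phi=\Phi(0)=0$. Therefore $w(\cdot,0)=0$, and the proof is complete. \qed

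\end{document}
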